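# An Exact Recovery Criterion for Best-of-$N$ Retraining with Arbitrary Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that is repeatedly retrained on its own best-of-$N$ outputs can be anchored by mixing in a reference distribution with weight $\alpha$. An exact condition for recovering the reference was known when all correct answers share one score distribution. For unrestricted scores, the known guarantee needs $\alpha>1-1/N$. We prove an exact condition for arbitrary score distributions whenever $\alpha\ge 2/N$: the reference is recovered if and only if selection preserves it and the update amplifies no rare error that is initially present. The required weight therefore falls as the candidate pool grows. The condition remains sufficient when the verifier changes between rounds, and in that setting we show that the order $1/N$ is optimal. For one fixed verifier, the worst-case weight needed for local recovery is $\Theta(\min\{N\delta^2,N^{-3}\})$, uniformly in $N$ and in the score heterogeneity $\delta$.

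## 1 Introduction

Iterated best-of-$N$ distillation trains a model on the top-scoring one of $N$ of its own samples, and then repeats the procedure with the new model (Sessa et al., 2025; Yang et al., 2025). With an imperfect verifier, this loop can sustain wrong answers and distort the proportions of right ones. A standard remedy is to draw a fraction $\alpha$ of each round's data from a trusted reference $q$ (Ferbach et al., 2024; Zhao et al., 2025). Trusted data are expensive, so one wants to know how small $\alpha$ can be.

Anonymous (2026) posed this as a recovery problem and solved it when all correct answers have the same score law. In that case each error has a multiplier, and recovery holds exactly when no multiplier exceeds $1/(1-\alpha)$. That paper also found that different correct-score laws can make the iteration cycle around $q$, even when $q$ is its only fixed point. Its guarantees in terms of the distance $\delta$ between score distribution functions require $N\delta<1$. At $N=128$, these functions must agree to within $0.008$. The general alternative is a contraction bound that needs more than $99.2\%$ reference data.

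Both bounds deteriorate as $N$ grows, which suggests that stronger selection is harder to stabilize. We ask: *what decides recovery when nothing is assumed about the scores, and how much reference data does a large pool need?* We find that the dependence on $N$ has the opposite direction. At $N=128$, a reference weight of $1.6\%$ excludes cycling around a preserved target for every verifier.

**Our contributions are:**

- **An exact criterion for arbitrary scores.** For $\alpha\ge2/N$, two conditions evaluated at the reference are necessary and sufficient for recovery. All differences among correct answers together cost no more than one extra error with multiplier $N/(N-2)$. The result extends to shared random raters and to imperfect preservation.
- **The threshold under changing verifiers.** If the scores may change between rounds, the worst-case weight for a preserved target is $\Theta(1/N)$. A periodic schedule attains the lower bound.
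- **The local threshold under a fixed verifier.** This threshold is $\Theta(\min\{N\delta^2,N^{-3}\})$ with universal constants. Its quadratic growth in $\delta$ stops at $\delta\asymp N^{-2}$.

**Related work.** The model, the rare-error multiplier and the rotational obstruction are due to Anonymous (2026). Our fixed-score construction modifies their triangle waves, and we use their lemma on unstable fixed points. Zhao et al. (2025) proved contraction in total variation (TV) for $N(1-\alpha)<1$, and Anonymous (2026) noted that this holds for all independent scores. Wei et al. (2026) obtain contraction under strong mixing when preferences evolve with the model.

Distributions preserved by selection also arise in social choice. Stable lotteries (Cheng et al., 2020) have this property (Cai et al., 2026, Proposition 2), and Cai & Zheng (2026) propose the corresponding equilibria as alignment targets. Laslier & Laslier (2017) showed that a third candidate stabilizes a tournament urn. The urn has vanishing steps, whereas retraining takes a full selection step.

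Table 1: Guarantees for finite pools with reference mixing.

| Work | Score assumption | Reference weight | Conclusion |
|---|---|---|---|
| Zhao et al. (2025) | Stationary noise | $\alpha>1-1/N$ | Convergence to a fixed point |
| Anonymous (2026) | Common correct law | Any | Exact recovery criterion |
| Anonymous (2026) | $N\delta\le1/4$ | $\alpha\ge N^2\delta^2$ | Sufficient condition for recovery |
| **This work** | None | $\alpha\ge2/N$ | Exact recovery criterion |

## 2 Problem Setup and Main Results

### 2.1 Setting and recovery

**Answers and reference.** The answer space is finite. We call the answers in the support $\mathcal C$ of $q$ correct, and write $\mathcal B$ for the others. Throughout, $N\ge3$, $n=N-1$, $0<\alpha<1$ and $\beta=1-\alpha$.

**Scores and selection.** A *score family* assigns a continuous cumulative distribution function (CDF) $F_y$ to each answer $y$. Selection draws $N$ independent candidates from $p$, scores them independently, and keeps the best. With $F_p=\sum_yp_yF_y$, the winner has distribution

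$$\mathcal S_N(p)_y=p_yW_y(p),\qquad W_y(p)=N\int F_p^{\,n}\,\mathrm dF_y. \tag{1}$$

Since $\mathcal S_N(p)_y\ge p_y^N$, selection leaves the support unchanged. The family *preserves* $q$ if $\mathcal S_N(q)=q$. Its *diameter* is $\max_{i,j\in\mathcal C}\|F_i-F_j\|_\infty$.

**Retraining and recovery.** The model evolves by

$$p_{t+1}=T_\alpha(p_t)=\alpha q+\beta\,\mathcal S_N(p_t). \tag{2}$$

It *recovers* $q$ if $\mathrm{TV}(p_t,q)\to0$. We write $z_t=p_t(\mathcal B)$ for the incorrect mass.

### 2.2 Recovery under arbitrary scores

The multiplier of an error $j$ is its selection weight against the reference mixture. Put

$$m_*=\max\{W_j(q):j\in\mathcal B,\ p_{0,j}>0\},$$

with $m_*=0$ if no error is initially present.

**Theorem 1** (Exact recovery under arbitrary scores). *Let $\alpha\ge2/N$. For every score family, reference and initialization,*

$$\lim_{t\to\infty}\mathrm{TV}(p_t,q)=0\quad\Longleftrightarrow\quad\mathcal S_N(q)=q\ \text{ and }\ \beta m_*\le1.$$

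*When these conditions hold, set $m=\max\{m_*,N/(N-2)\}$. Then*

$$D_{\mathrm{KL}}(q\|p_t)\le(\beta m)^{t-1}\bigl(m+2\log(1/\alpha)\bigr),\qquad t\ge1. \tag{3}$$

*Sufficiency and (3) remain valid if the family changes arbitrarily between rounds, provided each family preserves $q$ and $m_*$ is the supremum over rounds.*

The bound does not depend on the number of answers, the smallest reference probability or the diameter. Under common correct scores, preservation is automatic and the criterion reduces to that of Anonymous (2026, Theorem 1).

### 2.3 Stabilization under changing and fixed scores

To study the restriction on $\alpha$, take $\mathcal B=\varnothing$. Let $\alpha_{\mathrm{var}}(N)$ be the infimum of those $a$ for which every $\alpha\ge a$ gives recovery for every reference $q$, every initialization and every sequence of families preserving $q$.

**Theorem 2** (Changing scores). *There is a universal $c>0$ such that, for all $N\ge3$,*

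$$c/N\le\alpha_{\mathrm{var}}(N)\le2/N.$$

*For the lower bound, one periodic schedule of families preserving a uniform target fails from almost every initialization at every $\alpha\le c/N$.*

Define $\alpha_{\mathrm{loc}}(N,\delta)$ in the same way, with two changes. A single preserving family of diameter at most $\delta$ is used in all rounds, and recovery is required only from some neighborhood of $q$.

**Theorem 3** (Fixed scores). *There are universal $c,C>0$ such that, for all $N\ge3$ and $0<\delta\le1$,*

$$c\min\{N\delta^2,N^{-3}\}\le\alpha_{\mathrm{loc}}(N,\delta)\le C\min\{N\delta^2,N^{-3}\}.$$

*Moreover, $\alpha_{\mathrm{loc}}(N,1)\le(8/27+o(1))N^{-3}$ as $N\to\infty$.*

Thus, for $N^{-3}\ll\alpha\ll N^{-1}$, each preserving verifier is locally stable on its own, yet cycling through a list of them can prevent recovery from almost every initialization.

## 3 Error Removal and Global Stabilization

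### 3.1 A selection inequality

The KL argument of Anonymous (2026) expands $\log W_i(p)$ around $W_i=1$, so it needs nearly equal score laws. We avoid any expansion by using one divergence before selection and another after it. Put

$$k=\frac N2,\qquad \ell=\frac N2-1,\qquad\gamma=\frac{\ell}{k}=1-\frac2N,$$

$$\psi(x)=x-1+\ell\,(x^{-1/\ell}-1),\qquad\chi(x)=x-1-k\,(x^{1/k}-1).$$

Both functions are strictly convex and attain their minimum, zero, at $x=1$.

**Proposition 4** (Selection inequality). *Let $r$ have support $\mathcal C$, let $s=\mathcal S_N(r)$, and let $p$ be positive on $\mathcal C$. Put $\rho_i=p_i/r_i$ and $\sigma_i=\mathcal S_N(p)_i/s_i$. For every score family,*

$$\sum_{i\in\mathcal C}s_i\chi(\sigma_i)+\mathcal S_N(p)(\mathcal B)\le\sum_{i\in\mathcal C}s_i\psi(\rho_i)+\sum_{j\in\mathcal B}W_j(r)p_j. \tag{4}$$

*Proof.* Let $(Y,X)$ be the label and score of the winner when candidates are drawn from $r$. Its joint law is $r_iNF_r^{\,n}\,\mathrm dF_i$. Set $Q=F_p(X)/F_r(X)$, which is defined almost surely. By (1),

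$$\sigma_i=\mathbb E[\rho_YQ^n\mid Y=i].$$

Integration by parts gives

$$p\cdot W(r)=N\int F_r^{\,n}\,\mathrm dF_p=N-Nn\int F_pF_r^{\,n-1}\,\mathrm dF_r=N-n\,\mathbb EQ.$$

Since $k+\ell=n$, the weighted AM–GM inequality gives

$$nQ\le k(\rho_YQ^n)^{1/k}+\ell\rho_Y^{-1/\ell}.$$

Take expectations and apply Jensen's inequality, conditionally on $Y$, to the concave power $1/k$:

$$N-p\cdot W(r)\le\sum_is_i\bigl(k\sigma_i^{1/k}+\ell\rho_i^{-1/\ell}\bigr)=n+\sum_is_i\bigl(\sigma_i-\rho_i-\chi(\sigma_i)+\psi(\rho_i)\bigr).$$

Substituting $\sum_is_i\sigma_i=1-\mathcal S_N(p)(\mathcal B)$ and $\sum_is_i\rho_i=p\cdot W(r)-\sum_{j\in\mathcal B}W_j(r)p_j$ yields (4). □

Mixing with weight $2/N$ converts the second divergence back into the first.

**Lemma 5** (Mixing). *For $0<b\le\gamma$ and $x\ge0$,*

$$\psi(1-b+bx)\le(b/\gamma)\,\chi(x),$$

*with equality only at $x=1$.*

*Proof.* We have $\chi''(x)=\gamma x^{-1-\gamma}$ and $\psi''(x)=\gamma^{-1}x^{-1-1/\gamma}$. Since $1-\gamma+\gamma x>x^\gamma$ for $x\ne1$,

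$$\frac{\mathrm d^2}{\mathrm dx^2}\psi(1-\gamma+\gamma x)=\gamma(1-\gamma+\gamma x)^{-(1+\gamma)/\gamma}<\chi''(x),\qquad 0<x\neq 1.$$

Both functions and their first derivatives vanish at $1$, which proves the case $b=\gamma$. For smaller $b$, convexity gives $\psi(1-b+bx)\le(b/\gamma)\psi(1-\gamma+\gamma x)$. □

### 3.2 Proof of Theorem 1

*Sufficiency.* The hypotheses give $\beta\le\gamma$ and $\beta m\le1$. For $t\ge1$ we have $p_t\ge\alpha q$, so

$$V_t=\sum_{i\in\mathcal C}q_i\psi(p_{t,i}/q_i)+mz_t$$

is finite. Apply Proposition 4 with $r=s=q$ to the family used in round $t$. Since $p_{t+1,i}/q_i=\alpha+\beta\sigma_{t,i}$, Lemma 5 and (4) give

$$V_{t+1}\le\frac\beta\gamma\sum_iq_i\chi(\sigma_{t,i})+\beta m\,\mathcal S_N(p_t)(\mathcal B)\le\beta mV_t.$$

From $\psi(x)\ge x-1-\log x$ and $m\ge1$ we obtain $D_{\mathrm{KL}}(q\|p_t)\le V_t$. Also $\log(1/\alpha)\le\log k\le\ell$, so

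$$V_1\le m+\ell(\alpha^{-1/\ell}-1)\le m+2\log(1/\alpha).$$

This proves (3). To include the boundary $\beta m=1$, keep the slack in Lemma 5:

$$V_t-V_{t+1}\ge\sum_iq_i\bigl[\chi(\sigma_{t,i})-\psi(\alpha+\beta\sigma_{t,i})\bigr].$$

The right side is therefore summable in $t$. Each bracket is a continuous nonnegative function of $\sigma_{t,i}\in[0,1/q_i]$ that vanishes only at $1$. Hence $\sigma_{t,i}\to1$ for every $i\in\mathcal C$, and $p_t\to q$.

*Necessity.* If $p_t\to q$, continuity gives $T_\alpha(q)=q$, which is preservation. An initially present error $j$ stays positive, and $p_{t+1,j}/p_{t,j}\to\beta W_j(q)$. This limit cannot exceed one, because $p_{t,j}\to0$. □

This also proves the upper bound in Theorem 2. When $\mathcal B=\varnothing$, we have $V_t=\ell(e^{D/\ell}-1)$, where $D$ is the divergence of order $N/(N-2)$ of Rényi (1961) from $q$ to $p_t$.

**Shared raters.** Suppose each pool is scored by one random rater, with scores independent only conditionally on that rater. Define $W$ by averaging (1) over raters. The proof of Proposition 4 is unchanged if $Q$ is computed from the sampled rater's CDFs. All results of this section therefore cover mixtures of Plackett–Luce models and populations of rankings with random tie-breaking.

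### 3.3 Imperfect preservation

Without preservation the reference cannot be recovered, but error removal still has an exact criterion. By Brouwer's theorem, $T_\alpha$ has a fixed point $r$ with support $\mathcal C$. We need only that $r$ inflates no reference probability by more than $N\alpha/2$.

**Theorem 6** (Exact error removal without preservation). *Fix a score family and suppose $r_i\le(N\alpha/2)q_i$ for all $i\in\mathcal C$. The following are equivalent:*

- *(a) $z_t\to0$;*
- *(b) $p_t\to r$;*
- *(c) $\beta W_j(r)\le1$ for every initially present error $j$.*

*Proof.* The fixed-point equation gives $b_i:=\beta W_i(r)=1-\alpha q_i/r_i\le\gamma$. In the notation of Proposition 4, $T_\alpha(p)_i/r_i=1-b_i+b_i\sigma_i$. Put

$$V(p)=\sum_is_i\psi(\rho_i),\qquad E(p)=\sum_is_i\bigl[\chi(\sigma_i)-\psi(1-b_i+b_i\sigma_i)\bigr].$$

By Lemma 5, the continuous function $E$ is nonnegative and vanishes only when $T_\alpha(p)=r$. Inequality (4) reads

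$$V(T_\alpha(p))+\beta^{-1}T_\alpha(p)(\mathcal B)+E(p)\le V(p)+\sum_{j\in\mathcal B}W_j(r)p_j. \tag{5}$$

Under (c), telescoping gives $E(p_t)\to0$, and (b) follows by compactness. Condition (b) implies (a), and it implies (c) by the necessity argument above.

Now assume (a). The set of limit points of $(p_t)$ is compact, lies in $\{p\ge\alpha q,\ p(\mathcal B)=0\}$, and is mapped onto itself by $T_\alpha$. Write a maximizer of $V$ on this set as $T_\alpha(p)$, with $p$ in the set. Then (5) forces $E(p)=0$. The maximum is therefore zero, which proves (b). □

The next bound allows changing scores and needs information only at $q$.

**Proposition 7** (Approximate recovery). *Suppose that in every round $|W_i(q)-1|\le\varepsilon$ on $\mathcal C$, and $W_j(q)\le m$ for the initially present errors. Assume $m\ge(1+\varepsilon)/\gamma$, $\theta:=\beta m<1$ and $\varepsilon\le(1-\theta)/2$. Then*

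$$\limsup_tD_{\mathrm{KL}}(q\|p_t)\le36\,\varepsilon^2/(1-\theta)^2.$$

*Proof.* Use (4) with $r=q$, and put $\theta_i=\beta W_i(q)/\gamma\le\theta$. Then

$$\frac{p_{t+1,i}}{q_i}=\theta_i(1-\gamma+\gamma\sigma_{t,i})+(1-\theta_i)y_i,\qquad y_i=1+\frac{\beta(W_i(q)-1)}{1-\theta_i}\in\bigl[\tfrac12,\tfrac32\bigr].$$

Since $\psi''\le48$ on this interval, convexity and Lemma 5 give

$$\psi(p_{t+1,i}/q_i)\le\theta_i\chi(\sigma_{t,i})+24\varepsilon^2/(1-\theta).$$

Let $V_t=(1+\varepsilon)\sum_iq_i\psi(p_{t,i}/q_i)+mz_t$, which dominates $D_{\mathrm{KL}}(q\|p_t)$. Using $q_i\theta_i=\beta s_i/\gamma$, $s_i\le(1+\varepsilon)q_i$ and (4), we get $V_{t+1}\le\theta V_t+36\varepsilon^2/(1-\theta)$. Iteration finishes the proof. □

## 4 Linear Response and Rotational Instability

### 4.1 An energy identity

From now on all answers are correct and $q$ is preserved. Applying $F_q$ to every score changes comparisons only with probability zero, so assume $F_q(u)=u$ on $[0,1]$. Let $(Y,U)$ be the winner's label and score under $q$. Then $Y\sim q$, and $U$ has density $Nu^n$. In particular,

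$$\mathbb EU^{-2}=\frac N{N-2},\qquad\mathbb E(U^{-1}-1)^2=\frac2{(N-1)(N-2)}. \tag{6}$$

Write perturbations as $p_i=q_i(1+h_i)$, with $q\cdot h=0$ and $\|h\|^2=\sum_iq_i|h_i|^2$. We allow complex $h$. Define

$$D(u)=\sum_iq_ih_iF_i(u),\qquad\xi(u)=nD(u)/u,$$

and write $\xi$ for $\xi(U)$. Differentiating (1) shows that the Jacobian of $\mathcal S_N$ at $q$ is

$$A=I+R,\qquad(Rh)_i=\mathbb E[\xi\mid Y=i].$$

The part of $\xi$ that the winning label does not determine is measured by

$$\mathcal L(h)=\mathbb E|\xi-(Rh)_Y|^2=\mathbb E|\xi|^2-\|Rh\|^2.$$

For any constants $c_i$, we have $\mathcal L(h)\le\mathbb E|\xi-c_Y|^2$.

**Lemma 8** (Energy identity). *For every $C^1$ function $f:\mathbb C\cong\mathbb R^2\to\mathbb R$ with $f(0)=0$,*

$$n\,\mathbb E[\nabla f(\xi)\cdot h_Y]=\mathbb E[\nabla f(\xi)\cdot\xi]-N\,\mathbb Ef(\xi). \tag{7}$$

*Consequently,*

$$\|Ah\|^2-\|h\|^2=\frac1n\,\mathbb E|\xi|^2-\mathcal L(h). \tag{8}$$

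*Proof.* The function $D$ is Lipschitz, with $D(0)=D(1)=0$ and $D'(u)=\mathbb E[h_Y\mid U=u]$. Thus $\xi(u)$ is bounded, $\xi(1)=0$, and $u\xi'(u)=nD'(u)-\xi(u)$. Integrating the derivative of $Nu^Nf(\xi(u))$ over $[0,1]$ gives (7). For $f=|\cdot|^2$ it becomes

$$2n\,\mathbb E\operatorname{Re}(\bar\xi h_Y)=-(N-2)\,\mathbb E|\xi|^2. \tag{9}$$

Substituting this into the expansion of $\|h+Rh\|^2$ gives (8). □

This is the integration by parts that underlies Hardy's inequality; see Klaassen & Wellner (2020) for probabilistic forms. By (8), selection expands a perturbation only if the winning label accounts for all but a fraction $1/n$ of $\mathbb E|\xi|^2$.

### 4.2 The upper bound in Theorem 3

Local recovery holds when $\beta A$ has spectral radius below one. Let $Rh=\mu h$ with $h\neq0$, and suppose that $\lambda=1+\mu$ satisfies $|\lambda|>1$. We bound $|\lambda|$ in two ways.

First, $|D|=|\sum_iq_ih_i(F_i-F_q)|\le\delta\|h\|$. Equations (6) and (8) give $|\lambda|^2-1\le3N\delta^2$.

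For the second bound, bounded $N$ is covered by Theorem 1, so let $N\to\infty$. Normalize $\mathbb E|\xi|^2=1$, and put $\zeta=\mu h_Y=\mathbb E[\xi\mid Y]$ and $\mathcal L=\mathcal L(h)$. Then $|\mu|^2\|h\|^2=1-\mathcal L$, and (8) gives

$$\mathcal L<\frac1n,\qquad|\lambda|^2-1=|\mu|^2\,\frac{1/n-\mathcal L}{1-\mathcal L}. \tag{10}$$

If $|\mu|<N^{-2}$, this is $O(N^{-5})$. Otherwise we claim that, uniformly over families,

$$|\mu|\le(2+o(1))\,\mathcal L. \tag{11}$$

Write $1/\mu=-a-\mathrm i\omega$. By (9), $2a=(N-2)/(n(1-\mathcal L))=1+O(1/N)$. Apply (7) to $f(w)=|w|^2\log|w|^2$ and subtract (9). With $\Lambda=\log|\xi|^2$, and $\Lambda\xi=0$ when $\xi=0$, this gives

$$\frac Nn=\mathbb E[\Lambda\operatorname{Re}(\bar\xi e)]+2\omega\,\mathbb E[\Lambda\operatorname{Im}(\bar\xi\zeta)],\qquad e=\frac{N-2}n\,\xi-2a\zeta. \tag{12}$$

*The first term is $o(1)$.* By (10), $\mathbb E|e|^2=O(1/N)$. Since $\int_0^1|D'|^2\,\mathrm du\le\|h\|^2\le N^4$, Cauchy–Schwarz gives $|\xi|^2\le N^6/U$. Treat the event $|\xi|\le1$ separately, and split the rest at $U=1/2$:

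$$\mathbb E|\Lambda\xi|^2\le1+\log^2(2N^6)+\int_0^{1/2}N^7u^{N-2}\log^2(N^6/u)\,\mathrm du=O(\log^2N).$$

The first term is therefore $O(N^{-1/2}\log N)$.

*The second term is at most $2|\omega|\mathcal L$.* For $w=e^{t+\mathrm i\varphi}$, the inequalities $|t\sin\varphi|+\cos\varphi\le\sqrt{1+t^2}\le\cosh t$ give

$$\bigl|\operatorname{Im}w\cdot\log|w|^2\bigr|\le|w-1|^2. \tag{13}$$

The event $\zeta=0$ contributes nothing. Elsewhere we may replace $\Lambda$ by $\log|\xi/\zeta|^2$, because $\mathbb E[\operatorname{Im}(\bar\xi\zeta)\mid Y]=0$. Applying (13) to $w=\xi/\zeta$ bounds the absolute value of the expectation by $\mathbb E|\xi-\zeta|^2=\mathcal L$.

Since $|\omega|\le1/|\mu|$, equation (12) proves (11). Finally, $\mathcal L^2(1/n-\mathcal L)\le4/(27n^3)$. Equations (10) and (11) then give $|\lambda|\le1+(8/27+o(1))N^{-3}$. □

### 4.3 Score constructions and failure of recovery

Both lower bounds use (8). Appendix A constructs one family with an eigenvector for which $\mathcal L$ is small. Appendix B chooses a new family for each current perturbation, which escapes the eigenvector constraint (11). The next lemma turns either linear instability into failure of recovery.

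**Lemma 9** (Null basin). *Suppose $T\ge1$ families preserve $q$, and the product $A_T\cdots A_1$ of their Jacobians has spectral radius greater than $(1-\alpha_0)^{-T}$. After a perturbation that keeps $q$ preserved and increases no diameter, cycling through these families recovers $q$ only from a null set, at every $\alpha\le\alpha_0$.*

*Proof.* In each family, replace $F_i$ by $(1-\epsilon)F_i+\epsilon F_q$. This preserves $q$ and replaces $R$ by $(1-\epsilon)^2R$, since $\mathbb E\xi=q\cdot Rh=0$. Choose a small $\epsilon$ for which every Jacobian is invertible and the spectral inequality still holds.

The map $\Phi$ for one period is polynomial on the affine hull of the simplex, and its derivative at $q$ is invertible. Its critical set is therefore null, and so preimages of null sets under $\Phi$ are null.

We use the following standard fact, proved in Anonymous (2026, Lemma C.1). If the derivative of a $C^1$ map at a fixed point has an eigenvalue outside the closed unit disk, then the points whose orbits stay forever in a suitable neighborhood form a null set. The basin of $q$ lies in the countable union of the preimages of this set under the iterates of $\Phi$. □

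## 5 Discussion

Reference mixing suppresses errors and damps oscillations among correct answers. The second task becomes cheaper as the pool grows. For a preserved reference and $\alpha\ge2/N$, the only remaining requirement is $\beta m_*\le1$. This can be tested at the reference by estimating how often each error beats $N-1$ reference samples. A larger pool can still hurt, because $m_*$ and preservation both depend on $N$.

One threshold is not settled here. For a single fixed verifier with unrestricted scores, our results place the worst-case weight for *global* recovery between $cN^{-3}$ and $2/N$. By Theorem 3, any failure well above $N^{-3}$ must coexist with a locally attracting reference. By Theorem 2, any improvement on the order $1/N$ must use the fact that the verifier stays fixed. All results concern exact population updates with $N\ge3$.

## A The Lower Bound for Fixed Scores

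For each fixed $N$ and all sufficiently large $K$, Anonymous (2026, Theorem 6 and Appendix C.4) constructs a family preserving a uniform target. It has diameter at most $2/K$, and $A$ has spectral radius at least $1+c_N/K^2$ for some $c_N>0$. With Lemma 9, this gives the lower bounds in Theorems 2 and 3 on any bounded range of $N$. Both appendices therefore assume that $N$ is large.

### A.1 Score distributions and exact preservation

Take $d=N$ answers, a uniform target, and an integer $K\ge C_0N^2$, where $C_0$ is a large constant. Implied constants in this appendix are universal and do not depend on $C_0$.

For $0\le i<d$, let $g_i$ be the continuous one-periodic function with mean zero and derivative $d\,\mathbf 1_{[i/d,(i+1)/d)}-1$ on $[0,1)$. These are the triangle waves of Anonymous (2026). They satisfy $|g_i|\le1/2$ and $\sum_ig_i=0$. We use them at full amplitude and correct them only near the endpoints.

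Call $[1/K,1-5/K]$ the *bulk*, and set $f_i^0(u)=g_i(Ku)/K$ there. Continue $f_i^0$ linearly to zero over each adjacent interval of length $1/K$, and set it to zero on $[1-4/K,1]$. The antiderivative of $g_i$ that vanishes at the integers is bounded by $1/4$. Integration by parts on the bulk and direct bounds on the two linear pieces give

$$\Bigl|\int_0^1u^{N-2}f_i^0\,\mathrm du\Bigr|\le\frac3{4K^2}.$$

Let $\vartheta$ be the tent function on $[1-4/K,1]$ with slopes $\pm1$. Then $\int u^{N-2}\vartheta\,\mathrm du\ge2/K^2$. Hence there are unique numbers $y_i$, with $|y_i|\le3/8$, such that $f_i=f_i^0-y_i\vartheta$ satisfies

$$\int_0^1u^{N-2}f_i\,\mathrm du=0. \tag{A.1}$$

By linearity, $\sum_if_i=0$. Also $|f_i|\le1/K$ and $f_i'\ge-1$, with $|f_i'|\le1/2$ outside the bulk. Thus $F_i(u)=u+f_i(u)$ defines a family of diameter at most $2/K$ with $F_q(u)=u$. Integration by parts and (A.1) give $W_i(q)=1$.

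### A.2 An expanding eigenvalue

By (A.1), $R$ is represented by the matrix

$$R_{ij}=\frac{Nn}d\int_0^1u^{N-2}f_i'f_j\,\mathrm du,$$

whose range consists of mean-zero vectors. Let $\Omega_{ij}=\int_0^1g_i'g_j$. On each period in the bulk, $\int f_i'f_j=\Omega_{ij}/K^2$ and $\int|f_i'f_j|\le1/K^2$. Replacing $u^{N-2}$ by its average on each period therefore causes a total error of at most $1/K^2$. The part outside the bulk contributes $O(K^{-2})$. Hence

$$R=\frac NK\Bigl(\frac\Omega d+E\Bigr),\qquad\|E\|=O(N/K).$$

The matrix $\Omega$ is circulant, with $\Omega_{00}=0$ and $\Omega_{0j}=j/d-1/2$ for $1\le j<d$. It is normal, and its eigenvalues are $0$ and $-\frac{\mathrm i}2\cot(\pi j/d)$ for $1\le j<d$. For large $d$, one eigenvalue of $\Omega/d$ is close to $-\mathrm i/(2\pi)$ and lies at distance at least $1/15$ from the others.

By normality, the spectrum of $\Omega/d+tE$ stays within $\|E\|$ of that of $\Omega/d$ for $0\le t\le1$. Continuity in $t$ gives an eigenvalue $\mu$ of $R$ with $|\mu|\ge N/(7K)$. Let $h$ be a corresponding unit eigenvector. It has mean zero.

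To bound $\mathcal L(h)$, put $G=d^{-1}\sum_jh_jg_j$ and $c_i=nG(i/d)/K$. We have $|D|\le1/K$ everywhere and $D(u)=G(Ku)/K$ on the bulk. On the bulk, $Y=i$ forces $KU$ to lie in $[i/d,(i+1)/d)$ modulo one, where $G$ has slope $h_i$. Consequently,

$$|\xi-c_Y|\le\frac nK\Bigl(U^{-1}-1+\frac{|h_Y|}d+2\cdot\mathbf 1\{U\notin\text{bulk}\}\Bigr).$$

The last event has probability at most $6N/K$. By (6),

$$\mathcal L(h)=\frac{N^2}{K^2}\,O\Bigl(\frac1{N^2}+\frac NK\Bigr)\le\frac{|\mu|^2}{2n}$$

once $N$ and $C_0$ are large. Since $\mathbb E|\xi|^2\ge|\mu|^2$, identity (8) yields

$$|1+\mu|^2\ge1+\frac{|\mu|^2}{2n}\ge1+\frac N{98K^2}.$$

Taking $K=\lceil\max\{C_0N^2,2/\delta\}\rceil$ and applying Lemma 9 completes the proof of Theorem 3. □

## B The Lower Bound for Changing Scores

Take $d=N^3$ answers and a uniform target, and write $\langle\cdot\rangle$ for the average over answers. We first build families that rank the answers in blocks. We then choose the blocks so that the current perturbation grows while its shape stays controlled.

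### B.1 Families defined by ordered blocks

**Lemma B.1.** *Fix $M,\tau_0>0$. Let $h$ be real, with $\langle h\rangle=0$ and $\|h\|_\infty\le M$. For an ordered partition $P_1,\dots,P_J$ of the answers, put*

$$\Sigma_j=\sum_{i\in P_j}h_i,\qquad d_j=|P_j|+\dots+|P_J|.$$

*Suppose that $|\Sigma_j|\le3M$ for all $j$, that at most three blocks are not singletons, and that $\tau_0d\le|P_J|<d$. There is a preserving family, depending only on the partition, for which $\mathcal L(h)=O(N^{-2})$ and*

$$(Rh)_i=-\sum_{j'<j}\bigl(1+O(1/N)\bigr)\frac{\Sigma_{j'}}{d_{j'}}+O(N^{-2}),\qquad i\in P_j. \tag{B.1}$$

*The implied constants depend only on $M$ and $\tau_0$.*

*Proof.* Put $\tau=|P_J|/d$. By continuity, some $u_0\in(0,1-\tau)$ satisfies $(u_0+\tau)^N-u_0^N=\tau$. The number $\epsilon_0=u_0^n$ is exponentially small in $N$. The function

$$\Gamma(u)=\frac{u^N-\epsilon_0u}{1-\epsilon_0}$$

is a convex increasing bijection from $[u_0,1]$ to $[0,1]$, and $\Gamma(u_0+\tau)=\tau$.

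With $d_{J+1}=0$, let $I_j=\Gamma^{-1}([d_{j+1}/d,d_j/d])$ and $\pi_j=d|I_j|/|P_j|$. Then $\pi_J=1$, and convexity gives $\pi_j\le1$ for all $j$. An answer in $P_j$ receives a uniform score on $I_j$ with probability $\pi_j$, and a uniform score on $[0,u_0]$ otherwise. The mixture score is uniform on $[0,1]$. Block $j$ wins with probability

$$\int_{I_j}Nu^n\,\mathrm du+\epsilon_0\Bigl(\frac{|P_j|}d-|I_j|\Bigr)=\frac{|P_j|}d,$$

so the target is preserved.

Let $c_j=nD(\max I_j)=-(n/d)\sum_{j'<j}\pi_{j'}\Sigma_{j'}$. For $j<J$, every $u\in I_j$ satisfies $u\ge\tau^{1/N}=1-O(1/N)$. For a singleton block, the mean value theorem applied to $\Gamma$ then gives $n\pi_j/d=(1+O(1/N))/d_j$. Each other block contributes $O(N^{-2})$. Thus $c_j$ has the form in (B.1), and it is bounded.

On $I_j$ we have $nD=c_j+O(N^{-2})$. Given $Y=i\in P_j$, the score $U$ lies in $I_j$ except with probability at most $\epsilon_0$, and $|\xi|\le nM$ always. Moreover,

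$$\mathbb E\bigl[(U^{-1}-1)^2\,\mathbf 1\{U\in I_j\}\mid Y=i\bigr]=O(N^{-2}).$$

For $j<J$ this follows from the lower bound on $u$. For $j=J$ it follows from (6) and $\tau\ge\tau_0$. Hence $\mathbb E[|\xi-c_j|^2\mid Y=i]=O(N^{-2})$ and $(Rh)_i=(1+O(1/N))c_j+O(N^{-2})$. □

### B.2 An invariant set of growing perturbations

Set $\kappa=2000$ and $M=9\kappa$, and define the nonempty set

$$\mathcal K=\{h\in\mathbb R^d:\langle h\rangle=0,\ \langle h^2\rangle=1,\ \langle h^4\rangle\le\kappa^2,\ \|h\|_\infty\le M\}.$$

**Lemma B.2.** *There is a universal $c\in(0,1)$ with the following property for all large $N$. For every $h\in\mathcal K$, some family from Lemma B.1 satisfies $\|Ah\|\ge1+c/N$ and $Ah/\|Ah\|\in\mathcal K$.*

*Proof.* We fix small constants $\varepsilon$, $\eta$ and $v$, in that order, and then let $N\to\infty$. All estimates are uniform over $h\in\mathcal K$.

*Step 1: values taken by many coordinates.* Hölder's inequality gives $\langle|h|\rangle\ge1/\kappa$. The positive and negative parts of $h$ therefore each have mean at least $1/(2\kappa)$. Coordinates with $|h_i|>8\kappa$ contribute at most $1/(8\kappa)$ to this mean, and so do those with $|h_i|<1/(8\kappa)$. Hence each of the ranges $\pm[1/(8\kappa),8\kappa]$ contains a fraction at least $1/(32\kappa^2)$ of the coordinates. The range $[-2,2]$ contains a fraction at least $3/4$.

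Call $h$ *heavy* if $\langle h^4\rangle\ge\kappa^2/2$. In that case a fraction at least $\kappa^2/(4M^4)$ of the coordinates have $|h_i|\ge\kappa/2$. Replacing $h$ by $-h$ if needed, at least half of these are positive.

By the pigeonhole principle, we can choose

$$b,b'\in[1/(8\kappa),8\kappa],\qquad z\in[-2,2],\qquad a\in[1/(8\kappa),M],$$

with $a\ge\kappa/2$ in the heavy case, so that each of the values $a,-b,b',z$ has a *supply* of $\Omega(\eta d)$ answers. A supply consists of answers whose coordinates lie in the corresponding range and within $\eta$ of the value.

Let $Z$ be the mean-zero random variable supported on $\{z,-b\}$ if $z\ge0$, and on $\{z,b'\}$ otherwise. Then $\mathbb EZ^2\le16\kappa$ and $|\mathbb EZ^3|\le128\kappa^2$.

*Step 2: a profile that lowers the fourth moment.* Define a continuous function $H$ on $[0,\infty)$ with four pieces. It rises from $H(0)=0$ to $\varepsilon$ with slope $a$, stays constant, falls to $-\varepsilon$ with slope $-b$, and then stays constant.

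If the fall is centered at $x_0$, then $\int He^{-x}\,\mathrm dx=\varepsilon(1-2e^{-x_0})+O(\varepsilon^2)$. Choose $x_0=\log2+O(\varepsilon)$ so that this integral vanishes. Let $w_1,\dots,w_4$ be the masses of the four pieces under $e^{-x}\,\mathrm dx$. Since $\int H'e^{-x}=\int He^{-x}=0$, we have $aw_1=bw_3$.

Let $X$ be standard exponential. Let $V$ equal $a$ when $X$ is on the rise, $-b$ when it is on the fall, and an independent copy of $Z$ on the two plateaus.

The integral of $He^{-x}$ is $\varepsilon^2/(2a)+O(\varepsilon^3)$ over the rise and $O(\varepsilon^3)$ over the fall. It is therefore $-\varepsilon^2/(2a)+O(\varepsilon^3)$ over the plateaus. Since $w_1+w_3=O(\varepsilon)$,

$$\Delta:=\mathbb E[(V-H(X))^4-V^4]=\varepsilon^2\Bigl(-2a^2+\frac{2\,\mathbb EZ^3}a+6\,\mathbb EZ^2\Bigr)+O(\varepsilon^3).$$

In the heavy case, the bracket is at most $-\kappa^2/2+608\kappa<-2$. Fix $\varepsilon\le1/2$ so small that $w_4\ge1/3$ and $|\Delta|\le1$, and that $\Delta\le-\varepsilon^2$ in the heavy case.

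*Step 3: the partition.* Order the blocks as follows:

1. one block containing all answers not used below;
2. $\lfloor vw_1d\rfloor$ singletons from the supply of $a$;
3. a plateau block of size $\lfloor vw_2d\rfloor$;
4. singletons from the supply of $-b$, added until the sum of $h$ over all singletons is nonpositive;
5. a plateau block of size $\lfloor vw_4d\rfloor$.

To form a plateau block, start with answers from the supply of $z$. Exchange them one at a time for answers from the supply of $-b$ if the sum is positive, or of $b'$ if it is negative. Stop when the sum reaches or crosses zero.

If $v$ is a small enough multiple of $\eta$, all these choices can be made disjointly. The sum over each plateau block has absolute value at most $M$, as does the sum over all singletons. Thus $|\Sigma_1|\le3M$, and Lemma B.1 applies with $\tau_0=v/4$.

Call the answers in items 2–5 *active*. Because $aw_1=bw_3$, item 4 has $vd(w_3+O(\eta)+o(1))$ members. The empirical law of $h$ on each plateau block is within $O(\eta)+o(1)$ of the law of $Z$ in Wasserstein distance.

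Give the $t$-th active answer from the end the position $x=\log(vd/t)$, and extend $H$ by zero to negative $x$. Items 2–5 then occupy the four pieces of $H$, up to endpoint errors $O(\eta)+o(1)$. For a singleton block, $1/d_j$ equals the gap to the next position up to $O(d_j^{-2})$. The sum in (B.1) is therefore a Riemann sum for $H'$, and

$$(Rh)_i=-H(x_i)+O(\eta)+o(1)\quad\text{for active }i,\qquad(Rh)_i=O(N^{-2})\quad\text{otherwise}.$$

The constants in $O(\eta)$ do not depend on $v$. It follows that

$$\langle(Ah)^4\rangle-\langle h^4\rangle=v\bigl(\Delta+O(\eta)\bigr)+o(1),\qquad\|Rh\|^2\ge v\bigl(\varepsilon^2/3-O(\eta)\bigr)-o(1).$$

*Step 4: growth and invariance.* Fix $\eta$ small compared with $\varepsilon^2$, and then fix $v$. Identity (8) and Lemma B.1 give

$$\|Ah\|^2\ge1+\|Rh\|^2/n-O(N^{-2}),$$

so $\|Ah\|\ge1+c/N$ for a universal $c\in(0,1)$ and all large $N$.

The fourth moment decreases in the heavy case, and it stays below $\kappa^2/2+2$ otherwise. For the sup norm, consider the three kinds of answers:

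- In items 3–5, $|(Ah)_i|\le8\kappa+1\le M$.
- In item 2, $h_i>0$, and (B.1) gives $-1\le(Rh)_i\le O(N^{-2})$.
- In item 1, each coordinate moves by $O(N^{-2})$.

Hence $\|Ah\|_\infty\le M+O(N^{-2})\le M\|Ah\|$. Since $Ah$ has mean zero, $Ah/\|Ah\|\in\mathcal K$. □

### B.3 A periodic schedule

There are finitely many ordered partitions, so Lemma B.1 gives a finite set of Jacobians. Iterating Lemma B.2 produces, for every $T$, a product of $T$ of them with norm at least $(1+c/N)^T$.

The theorem of Berger & Wang (1992) states that, for a finite set of square matrices,

$$\lim_{T\to\infty}\max\|A_T\cdots A_1\|^{1/T}=\limsup_{T\to\infty}\max\operatorname{spr}(A_T\cdots A_1)^{1/T}.$$

Here $\operatorname{spr}$ is the spectral radius, and the maxima run over all products of length $T$. Some product therefore has spectral radius greater than

$$\bigl(1+c/(2N)\bigr)^T>\bigl(1-c/(4N)\bigr)^{-T}.$$

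Lemma 9 with $\alpha_0=c/(4N)$ completes the proof of Theorem 2. □
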